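# Momentum Accelerates APGnc under the KŁ Property

Claude

*Autonomous unpublished manuscript*

## Abstract

APGnc is a proximal gradient method with momentum $k/(k+3)$ that keeps an extrapolation only if it lowers the objective. Under the Kurdyka–Łojasiewicz (KŁ) property with exponent $\theta$, Li, Zhou, Liang and Varshney (2017) bounded its function values by the rates of the method without momentum. We strengthen this theorem without changing the algorithm. Under the same assumptions, the whole sequence of iterates converges if $\theta>1/3$, and this threshold is sharp. Near local minimizers of analytic problems with a flat active set, the rates themselves improve. The sublinear exponent $1/(1-2\theta)$ increases at every strict local minimizer. It doubles, up to an arbitrarily small loss, on a class that includes overparametrized matrix factorization. In the linear regime, the condition number is replaced by its square root.

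## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{P}$$

where $f$ has an $L$-Lipschitz gradient, $g$ is a possibly nonsmooth regularizer, and neither is assumed convex. Yao et al. (2017) proposed the following method for (P).

> **Algorithm 1 (APGnc).** Input: $y_1=x_0$, $\eta<1/L$, $\beta_k=k/(k+3)$. For $k=1,2,\dots$:
>
> 1. Choose $x_k\in\operatorname{prox}_{\eta g}(y_k-\eta\nabla f(y_k))$.
> 2. Set $v_k=x_k+\beta_k(x_k-x_{k-1})$.
> 3. If $F(x_k)\le F(v_k)$, set $y_{k+1}=x_k$ and call $k$ a *rejection*. Otherwise set $y_{k+1}=v_k$.

Li et al. (2017) proved that its limit points are critical. They also showed that the gap $r_k=F(x_k)-\lim_jF(x_j)$ decays linearly if $\theta\ge1/2$, and as $O(k^{-1/(1-2\theta)})$ otherwise. Their argument applies equally when $\beta_k=0$, so it cannot show any benefit from momentum. It also does not show that the iterates converge. This paper addresses both points.

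### 1.1 Main Contributions

All results concern Algorithm 1 exactly as stated.

| Regime | Li et al. (2017) | This paper | Added hypotheses |
|---|---|---|---|
| $\theta>1/3$ | limit points are critical | the iterates converge, with finite length | none |
| $\theta=1/p$ | $r_k=O(k^{-1/(1-2\theta)})$ | $O(k^{-2/(1-2\theta)+\varepsilon})$ for all $\varepsilon>0$ | Assumption 2, ravine of order $p$ |
| $\theta<1/2$ | $r_k=O(k^{-1/(1-2\theta)})$ | $O(k^{-1/(1-2\theta)-\delta})$ for some $\delta>0$ | Assumption 2, strict minimizer |
| $\theta=1/2$ | factor $1-\Theta(\eta/c^2)$ | factor $1-\Omega(\sqrt{\eta/c^2})$ | Assumption 2 |

Here $c$ is the KŁ constant. Two examples complete the picture. The iterates can diverge when $\theta=1/3$, even if $g=0$. The original sublinear rate is attained on a curved constraint set, so no faster rate holds without an added hypothesis.

### 1.2 Comparison to Related Work

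**Momentum under KŁ:** The exponent $1/(1-2\theta)$ recurs throughout the analysis of inertial, restarted and nonmonotone methods (Li & Lin, 2015; Johnstone & Moulin, 2016; Zhou et al., 2020; Kanzow & Lehmann, 2024). The standard proof of iterate convergence (Attouch et al., 2013) needs a decrease proportional to $\|x_k-x_{k-1}\|^2$, which APGnc does not enforce. If only a Lipschitz gradient and a KŁ inequality are assumed, the unaccelerated rates are optimal for deterministic first-order methods in high dimension (Yue et al., 2023; Masiha et al., 2026).

**Convex acceleration:** The exponent $2/(1-2\theta)$ is known for restart schemes on convex functions (Roulet & d'Aspremont, 2020), and for Nesterov's dynamics on sufficiently flat convex functions (Aujol et al., 2019). Our use of a position–velocity cross term comes from the latter work and from Su et al. (2016). O'Donoghue & Candès (2015) studied adaptive restart through the eigenmodes of a quadratic, which is the starting point of our Lemma 4.

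**Nonconvex acceleration:** Accelerated linear rates for $\theta=1/2$ are known when the momentum is tuned to the problem (Kassing & Weissmann, 2024; Feng & Yuan, 2026; Hermant, 2026). To our knowledge, no accelerated rate was known for APGnc in either regime.

**Other algorithms at degenerate minimizers:** Davis et al. (2024) obtain nearly linear convergence under fourth-order growth by adding long Polyak steps. We borrow their ravine viewpoint. Ahookhosh et al. (2025) obtain linear convergence by solving high-order proximal subproblems. Where they apply, these methods have faster rates than ours. Our claims concern the theory of APGnc.

## 2 Preliminaries and Assumptions

We write $\partial F$ for the limiting subdifferential.

**Definition 1 (KŁ property).** $F$ has the uniformized KŁ property if, for every compact set $\Omega$ on which $F$ takes a finite constant value $F^*$, there are $c>0$ and $\theta\in(0,1]$ such that

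$$c\,\operatorname{dist}(0,\partial F(x))\ge(F(x)-F^*)^{1-\theta}\tag{1}$$

whenever $x$ is near $\Omega$ and $F(x)-F^*$ is positive and small.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, and $g$ is proper and lower semicontinuous. $F$ is bounded below, has bounded sublevel sets, and has the uniformized KŁ property.

From now on, $\Omega$ is the set of limit points of $\{x_k\}$, and $c,\theta$ refer to this set.

**Fact 1** (Li et al., 2017, Theorems 1 and 2). *Under Assumption 1, $\{x_k\}$ is bounded and $\Omega$ is a compact set of critical points on which $F$ equals $F^*=\lim_kF(x_k)$. The gap $r_k=F(x_k)-F^*$ decays at least geometrically if $\theta\ge1/2$, and is $O(k^{-1/(1-2\theta)})$ if $\theta<1/2$.*

The faster rates use one more assumption.

**Assumption 2.** An affine subspace $\mathcal M$ contains $x_k$ for all large $k$. On a neighborhood of $\Omega$ in $\mathcal M$:

1. $g$ is affine, and (1) holds with $\|\nabla(F|_{\mathcal M})(x)\|$ in place of $\operatorname{dist}(0,\partial F(x))$;
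2. $f$ is real analytic and $F\ge F^*$.

The existence of $\mathcal M$ and item 1 are automatic for $g=0$. They are also automatic for $g=\lambda\|\cdot\|_0$, because the steps tend to zero (Lemma 1) and hard thresholding then freezes the support. For convex polyhedral $g$, they hold if $x_k\to x^*$ with $-\nabla f(x^*)\in\operatorname{ri}\partial g(x^*)$ (Hare & Lewis, 2004).

**Definition 2 (Ravine of order $p$).** Let $\bar x\in\Omega$ and $H=\nabla^2(F|_{\mathcal M})(\bar x)$. Use orthogonal coordinates $(z,\zeta)\in\ker H\times\operatorname{range}H$ on $\mathcal M$, centered at $\bar x$. The equation $\nabla_\zeta F=0$ has a unique local solution $\zeta=h(z)$. Put $\phi(z)=F(z,h(z))-F^*$. For an even integer $p\ge4$, we say that $F$ has a *ravine of order $p$* at $\bar x$ if, near $0$, the set $Z=\{\phi=0\}$ is a smooth manifold and $\phi(z)\asymp\operatorname{dist}(z,Z)^p$.

In that case $F|_{\mathcal M}$ satisfies the KŁ inequality at $\bar x$ with $\theta=1/p$.

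## 3 Main Results

Proofs are given in the supplementary material.

### 3.1 Convergence of the Iterates

**Theorem 1.** *Let Assumption 1 hold with $\theta>1/3$. Then $\sum_k\|x_k-x_{k-1}\|<\infty$, and $x_k$ converges to a critical point $x^*$ with*

$$\|x_k-x^*\|=\begin{cases}O\big(k^{-(3\theta-1)/(1-2\theta)}\big),&1/3<\theta<3/7,\\ O(k^{-2}\log k),&\theta=3/7,\\ O(k^{-2}),&\theta>3/7.\end{cases}$$

A proximal step taken at time $j$ can persist in the momentum for about $j$ iterations. The threshold $1/3$ is where these amplified steps stop being summable.

### 3.2 Acceleration in the Sublinear Regime

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $F$ have a ravine of order $p$ at every point of $\Omega$, and put $\theta=1/p$. Then $x_k$ converges with finite length to some $x^*$, and for every $\varepsilon>0$,*

$$r_k=O\big(k^{-\frac{2}{1-2\theta}+\varepsilon}\big),\qquad\|x_k-x^*\|=O\big(k^{-\frac{2\theta}{1-2\theta}+\varepsilon}\big).$$

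The ravine condition holds at a degenerate minimizer whenever the lowest-order Taylor form of $\phi$ is positive definite. This includes every strict minimizer whose Hessian has a one-dimensional kernel.

It also holds with $p=4$ on any manifold of minimizers along which the Hessian has constant rank and $F$ has fourth-order growth. Indeed, constant rank gives $\nabla^2\phi=0$ on $Z$, and $\phi\ge0$ then forces the third derivatives to vanish there. Overparametrized symmetric matrix factorization is such a problem (Davis et al., 2024). There the rate improves from $O(k^{-2})$ to $O(k^{-4+\varepsilon})$.

The next result needs no information about the type of degeneracy.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\theta<1/2$, and let $\Omega$ contain a strict local minimizer of $F|_{\mathcal M}$. Then there is $\delta>0$ such that $r_k=O\big(k^{-\frac1{1-2\theta}-\delta}\big)$.*

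These gains are due to momentum: gradient descent on $x^p$ has $r_k\asymp k^{-1/(1-2\theta)}$.

### 3.3 Acceleration in the Linear Regime

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\theta=1/2$. Then*

$$r_k=O\big(\exp(-\kappa\sqrt{\eta/c^2}\;k)\big),$$

*where $\kappa>0$ depends only on $\eta L$.*

The bound of Li et al. (2017) decays no faster than $\exp(-\eta k/(2c^2))$. Theorem 4 allows non-isolated minimizers, and the algorithm does not know $c$.

## 4 Examples

The first example shows that Theorem 1 is sharp. It covers every $\theta\le1/3$, because (1) remains true when $\theta$ is decreased.

**Proposition 1.** *There is a problem on $\mathbb R^3$ with $g=0$ that satisfies Assumption 1 with $\theta=1/3$, and a run of APGnc on it for which $\Omega$ is a circle.*

The second shows that the subspace in Assumption 2 cannot be replaced by a curved manifold.

**Proposition 2.** *For every $\theta\in(0,1/2)$ there is a problem on $\mathbb R^2$ satisfying Assumption 1, with a unique minimizer, on which a run of APGnc has $r_k\asymp k^{-1/(1-2\theta)}$. If $1/\theta$ is an even integer, $f$ is a polynomial near the minimizer.*

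## 5 Conclusion

The momentum in APGnc improves both its sublinear and its linear KŁ rates at the minimizers considered here. Under the original assumptions alone, convergence of the iterates is guaranteed exactly when $\theta>1/3$. The gain $\delta$ in Theorem 3 depends on the problem and is not explicit. We do not obtain faster rates at saddle points or at arbitrary non-isolated degenerate minimizers.

## References

- Ahookhosh, Ghaderi, Kabgani, Rahimi. Minimizing smooth Kurdyka–Łojasiewicz functions via generalized descent methods. arXiv:2511.10414, 2025.
- Attouch, Bolte, Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
- Aujol, Dossal, Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.*, 2019.
- Davis, Drusvyatskiy, Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
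- van den Dries, Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- Feng, Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.
- Hairer, Lubich, Wanner. *Geometric Numerical Integration*. Springer, 2006.
- Hare, Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 2004.
- Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
- Johnstone, Moulin. Convergence rates of inertial splitting schemes for nonconvex composite optimization. arXiv:1609.03626, 2016.
- Kanzow, Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376, 2024.
- Kassing, Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint, 2024.
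- Kurdyka, Mostowski, Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.
- H. Li, Lin. Accelerated proximal gradient methods for nonconvex programming. *NIPS*, 2015.
- Q. Li, Zhou, Liang, Varshney. Convergence analysis of proximal gradient with momentum for nonconvex optimization. *ICML*, 2017.
- Masiha, Kiyavash, Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- O'Donoghue, Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 2015.
- Roulet, d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 2020.
- Su, Boyd, Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.
- Yao, Kwok, Gao, Chen, Liu. Efficient inexact proximal gradient algorithm for nonconvex problems. *IJCAI*, 2017.
- Yue, Fang, Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
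- Zhou, Wang, Ji, Liang, Tarokh. Proximal gradient algorithm with momentum and flexible parameter restart for nonconvex optimization. arXiv:2002.11582, 2020.

# Supplementary Material

We write $|\cdot|$ for the Euclidean norm and $C$ for constants independent of $k$. Let $I_k=1$ if $k$ is a rejection and $I_k=0$ otherwise. Put

$$d_k=x_k-x_{k-1},\qquad b_k=(1-I_k)\beta_k,\qquad m_k=b_kd_k,\qquad e_k=x_k-y_k.$$

Then $y_{k+1}=x_k+m_k$ and $d_k=m_{k-1}+e_k$, with $m_0=0$.

## A Proof of Theorem 1

Let $\alpha=\theta/(1-2\theta)$ if $\theta<1/2$, and $\alpha=4$ otherwise.

**Lemma 1.** *Under Assumption 1, $\sum_{k<j\le2k}|e_j|=O(k^{-\alpha})$ and $\sum_k|d_k|^2<\infty$.*

*Proof.* The proximal descent inequality and $F(y_j)\le F(x_{j-1})$ give $\frac12(\frac1\eta-L)|e_j|^2\le r_{j-1}-r_j$. By Cauchy–Schwarz, the block sum is at most $C\sqrt{kr_k}$. Fact 1 now gives the first claim, and hence $\sum|e_j|<\infty$.

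Summing $|d_{k+1}|\le b_k|d_k|+|e_{k+1}|$ shows that $\sum(1-b_k)|d_k|<\infty$. Therefore $\sum|d_{k+1}-d_k|<\infty$. Since $\{x_k\}$ is bounded, so is

$$\sum_{k=1}^N|d_k|^2=\langle x_N,d_N\rangle-\langle x_0,d_1\rangle-\sum_{k=1}^{N-1}\langle x_k,d_{k+1}-d_k\rangle.\qquad\square$$

We have $\prod_{l=j}^{i-1}\beta_l=\frac{j(j+1)(j+2)}{i(i+1)(i+2)}$, so $|d_i|\le6\sum_{j\le i}(j/i)^3|e_j|$. Hence

$$\sum_{i>k}|d_i|\le C\sum_j\min\{j,\,j^3/k^2\}\,|e_j|\le Ck^{-2}\sum_{2^l\le k}2^{l(3-\alpha)}+C\sum_{2^l>k}2^{l(1-\alpha)}.$$

Now $\alpha>1$ because $\theta>1/3$, and $\alpha=3$ exactly when $\theta=3/7$. Summing the geometric series proves the theorem. $\square$

## B Energy Estimates

In Sections B–F, Assumptions 1 and 2 hold and $k$ is large. Since $d_k\to0$, the points $x_k,y_k,v_k$ lie in $\mathcal M$ near $\Omega$. Optimality of the proximal step along $\mathcal M$ gives $x_k=y_k-\eta\nabla(F|_{\mathcal M})(y_k)$.

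We therefore work in $\mathcal M$ and replace $F$ by $\eta(F|_{\mathcal M}-F^*)$. With $u_k=\nabla F(y_k)$ and $w_k=\nabla F(x_k)$,

$$x_k=y_k-u_k,\qquad d_k=m_{k-1}-u_k.$$

Near $\Omega$ we have $F\ge0$ and $\|\nabla^2F\|\le\ell:=\eta L<1$, hence $|\nabla F|^2\le2F$. On $\Omega$ we have $\nabla^2F\succeq0$. Also $(1-\ell)|u_k|\le|w_k|\le2|u_k|$. Łojasiewicz's length bound for the gradient flow gives

$$\operatorname{dist}(x,\{F=0\})\le CF(x)^\theta\tag{2}$$

near $\Omega$. We may assume that all $r_k$ are positive, since otherwise the sequence is eventually constant.

The usual energy $F+\frac12|m|^2$ need not decrease without convexity. We correct it as in backward error analysis (Hairer et al., 2006):

$$\mathcal E(x,m)=F(x)+\tfrac12|m|^2+\tfrac12\langle\nabla F(x),m\rangle+\tfrac1{12}\langle m,\nabla^2F(x)m\rangle+\tfrac12|\nabla F(x)|^2.$$

Put $E_k=\mathcal E(x_k,m_k)+\frac16|u_k|^2$ and $U_k=|u_k|^2+|u_{k-1}|^2$.

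**Lemma 2.** *For every $\varepsilon>0$ and all large $k$,*

$$r_k+\tfrac14|m_k|^2+\tfrac16|u_k|^2\le E_k\le r_k+(\tfrac12+\varepsilon)|d_k|^2+C_\varepsilon U_k,\tag{3}$$

$$E_k-E_{k-1}\le-\tfrac16U_k-\Big(\frac{3-\varepsilon}k+\frac{I_k}4\Big)|d_k|^2+C|m_{k-1}|^2E_{k-1}.\tag{4}$$

*Proof.* The lower bound in (3) follows from $\frac12\langle w,m\rangle+\frac12|w|^2\ge-\frac18|m|^2$ and $\nabla^2F(x_k)\succeq-o(1)$. The upper bound follows from $\nabla^2F(x_k)d_k=w_k-w_{k-1}+O(|d_k|^2)$ and Young's inequality.

For (4), write $x,m,w$ for the quantities with index $k-1$, and $x',d,u,w'$ for those with index $k$. Let $H$ and $H'$ be the Hessians at $x$ and $x'$, and let $\mathcal T=D^3F(x)[m,m,m]$. Let $\approx$ denote equality up to $O(|m|^4+|u|(|m|+|u|)^2)$. The trapezoid rule, Taylor's formula and $m=d+u$ give

$$\begin{aligned}
F(x')-F(x)&\approx\tfrac12\langle w+w',d\rangle-\tfrac1{12}\mathcal T,\\
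\tfrac12|d|^2-\tfrac12|m|^2&=-\langle u,d\rangle-\tfrac12|u|^2,\\
\langle w',d\rangle-\langle w,m\rangle&=\langle w'-w,d\rangle-\langle w,u\rangle,\\
\langle d,H'd\rangle-\langle m,Hm\rangle&\approx\mathcal T-\langle u,H(d+m)\rangle\approx\mathcal T-\langle u,w'+u-2w\rangle,\\
\langle w'-u,d\rangle&\approx-\langle u,Hd\rangle\approx-\langle u,w'-w\rangle.
\end{aligned}$$

When these are combined, $\mathcal T$ cancels:

$$\mathcal E(x',d)-\mathcal E(x,m)\approx-\tfrac{13}{12}\langle u,w'\rangle+\tfrac23\langle u,w\rangle-\tfrac7{12}|u|^2+\tfrac12|w'|^2-\tfrac12|w|^2.$$

Here $w'=(I-\bar H)u$ for a symmetric $\bar H$ with $-o(1)\preceq\bar H\preceq I$, so $\langle u,w'\rangle\ge|w'|^2-o(|u|^2)$. Moreover $\frac23\langle u,w\rangle-\frac12|w|^2\le\frac29|u|^2$, and $\frac7{12}-\frac29>\frac13$. Absorbing the error by Young's inequality, we get

$$\mathcal E(x',d)-\mathcal E(x,m)\le-\tfrac13|u|^2-\tfrac12|w'|^2+C|m|^4.$$

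For $b\in[0,1]$ we also have

$$\mathcal E(x',bd)-\mathcal E(x',d)\le\tfrac12|w'|^2-\Big[(1-b^2)\big(\tfrac12-o(1)\big)-\tfrac18(1-b)^2\Big]|d|^2.$$

The bracket is $(3-o(1))/k$ for $b=\beta_k$, and $\frac38-o(1)$ for $b=0$. Add the last two displays and use $|m|^2\le4E_{k-1}$. $\square$

The next lemma reduces a rate to two tasks: finding a vector field and counting rejections.

**Lemma 3.** *Let $p,\vartheta>0$. Suppose that for every $\varepsilon>0$ there is a $C^1$ vector field $X$ near $\Omega$ with*

$$\|DX\|\le1+\varepsilon,\qquad|X|\le CF^\theta,\qquad\langle\nabla F,X\rangle\ge(p-\varepsilon)F-CF^\vartheta|\nabla F|.\tag{5}$$

*If $0<\gamma<6p/(p+2)$ and*

$$r_k^{2\theta}+k\,r_k^{2\vartheta}+\sum_{k\le j<2k}I_jr_j^{2\theta}=O(k^{2-\gamma}),\tag{6}$$

*then $r_k+|d_k|^2=O(k^{-\gamma})$.*

*Proof.* Let $P_k=\langle X(x_k),m_k\rangle$. Then

$$P_k-P_{k-1}=\langle X(x_k)-X(x_{k-1}),m_{k-1}\rangle-\langle X(x_k),u_k\rangle-(1-b_k)\langle X(x_k),d_k\rangle.$$

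Apply (5) at $y_k$, using $|x_k-y_k|=|u_k|$ and $r_k\le F(y_k)\le r_{k-1}$. This gives

$$P_k-P_{k-1}\le(1+2\varepsilon)|d_k|^2-(p-\varepsilon)r_k+C|u_k|^2+Cr_{k-1}^\vartheta|u_k|+C\big(I_k+\tfrac1k\big)r_k^\theta|d_k|.$$

Let $\nu=6/(p+2)$, so that $\nu p=2(3-\nu)=6p/(p+2)$. Put $V_k=E_k+\nu P_k/(k+1)$. By (4) and Young's inequality,

$$V_k-V_{k-1}\le-\tfrac1{12}U_k-\frac{3-\nu-O(\varepsilon)}k|d_k|^2-\frac{\nu(p-\varepsilon)}kr_k+C|m_{k-1}|^2E_{k-1}+CR_k,$$

where $R_k=k^{-2}\big(r_{k-1}^{2\vartheta}+(I_k+\frac1k)r_k^{2\theta}\big)$.

Fix $\gamma<\gamma'<\gamma''<\nu p$ and take $\varepsilon$ small. By (3), the first three terms on the right sum to at most $-\gamma''E_k/k$. Also

$$|V_k-E_k|\le\varepsilon E_k+Cr_k^{2\theta}/k^2\le\varepsilon E_k+Ck^{-\gamma}.$$

With $s_k=C|m_{k-1}|^2$, it follows that

$$(1+\gamma'/k)V_k\le(1+s_k)V_{k-1}+R_k',\qquad R'_k=C(R_k+k^{-1-\gamma}+s_kk^{-\gamma}).$$

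Lemma 1 gives $\sum s_k<\infty$. Together with (6), this gives $\sum_{k\le j<2k}R'_j=O(k^{-\gamma})$. Unrolling the recursion,

$$V_k\le Ck^{-\gamma'}\Big(1+\sum_{j\le k}j^{\gamma'}R_j'\Big)=O(k^{-\gamma}).$$

Hence $E_k=O(k^{-\gamma})$. Conclude by (3) and $d_k=m_{k-1}-u_k$. $\square$

We use this lemma only with $\gamma\le4$. Rejections with $r_j^{2\theta}\le k^{-3}$ can then be ignored in (6).

## C Proof of Theorem 2

**Local geometry.** Fix $\bar x\in\Omega$ and use the coordinates of Definition 2. Let $A$ be the restriction of $H$ to its range, so $0\prec A\prec I$. Put $\omega=\zeta-h(z)$, and let $n(z)$ be $z$ minus its projection onto $Z$. Note that $Dh(0)=0$.

All derivatives of $\phi$ of order below $p$ vanish on $Z$. Taylor's formula therefore gives

$$\langle\nabla\phi,n\rangle=p\phi+O(|n|^{p+1}),\qquad|\nabla\phi|\asymp|n|^{p-1},\qquad\|\nabla^2\phi\|\le C|n|^{p-2}.\tag{7}$$

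In the coordinates $(z,\omega)$ we have $F=\phi(z)+\frac12\langle\omega,A(z,\omega)\omega\rangle$, where $A(\cdot,\cdot)$ is smooth and $A(0,0)=A$. So, for any $\varepsilon>0$, on a small enough neighborhood the Euclidean gradient satisfies

$$\|Dh\|\le\varepsilon,\qquad|\nabla F-(\nabla\phi(z),A\omega)|\le\varepsilon|\omega|.\tag{8}$$

**The vector field.** Let $X=(n,Dh\,n)$. Then $DX(\bar x)$ is an orthogonal projection, and $|X|\le CF^{1/p}$. Since $X$ preserves $\omega$, (7) gives

$$\langle\nabla F,X\rangle\ge(p-\varepsilon)F-C|\omega|^2\ge(p-\varepsilon)F-CF^{1/2}|\nabla F|.$$

Thus (5) holds near $\bar x$ with $\vartheta=1/2$. Glue finitely many such fields by a partition of unity. The derivatives of the partition add only $O(F^\theta)$ to $DX$, so (5) holds near $\Omega$.

**Claim.** *There is $c_1>0$ with the following property. If $k$ is a late rejection and $r=r_k$, then the window $W=[k,\,k+c_1r^{\theta-1/2}]$ contains at most $C\log(1/r)$ rejections $j$ with $r_j\ge r/2$.*

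*Proof.* Since $m_k=0$, we have $E_k\le Cr$. By (4) and Lemma 1, $E_j\le Cr$ for all $j\ge k$. Hence $|d_j|\le C\sqrt r$ for $j>k$. The iterates and extrapolations in $W$ after time $k$ thus stay within $Cc_1r^\theta$ of $x_k$.

By compactness of $\Omega$, it suffices to argue in one neighborhood as above. The constants below do not grow when that neighborhood shrinks, so $\varepsilon$ and $c_1$ may be chosen last.

Put $\tau=r^{1-\theta}$. By (7), throughout the window $|\nabla\phi|\le C\tau$, and $\nabla\phi$ varies by at most $Cc_1\tau$. Let $\omega_j=\omega(x_j)$. For $j>k$ and $b\in[0,1]$, Taylor's formula and (8) give

$$\begin{aligned}
\omega(x_j+bd_j)&=\omega_j+b(\omega_j-\omega_{j-1})+O(r),\\
\omega_{j+1}&=(I-A)\,\omega(y_{j+1})+O\big(\varepsilon|\omega(y_{j+1})|+\varepsilon\tau\big).
\end{aligned}\tag{9}$$

Define $N_j^2=\langle\omega_j,A(I-A)^{-1}\omega_j\rangle+|\omega_j-\omega_{j-1}|^2$. For scalars with $\rho=1-\lambda$ and $\omega'=\rho(\omega+s)$, we have the identity

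$$\tfrac\lambda\rho\,\omega'^2+(\omega'-\omega)^2=\rho\big(\tfrac\lambda\rho\,\omega^2+s^2\big).$$

So (9) without its error terms contracts $N_j$, uniformly in $b_j\in[0,1]$. For small $\varepsilon$, we get $N_{j+1}\le qN_j+C(\varepsilon\tau+r)$ with some $q<1$.

Since $N_{k+1}\le C\sqrt r$ and $r=o(\tau)$, there is $t_1\le C\log(1/r)$ such that $|\omega|\le C\varepsilon\tau$ on every segment $[x_j,v_j]$ with $j\in W$ and $j\ge k+t_1$.

Let $j_0\ge k+t_1$ be a rejection in $W$ with $r_{j_0}\ge r/2$. As $\tau^2=o(r)$, we have $\phi(z_{j_0})\ge r/4$. Hence $G=(\nabla\phi(z_{j_0}),0)$ satisfies $|G|\ge\tau/C$. For small $\varepsilon$ and $c_1$, (8) puts every gradient on the above segments within $|G|/4$ of $G$. Any two of these gradients then have positive inner product.

For $j>j_0$ in $W$, the vector $-d_j$ is a nontrivial nonnegative combination of $u_{j_0+1},\dots,u_j$. So $F$ strictly decreases along $[x_j,v_j]$, and $j$ is not a rejection. $\square$

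**The rate.** Consider the rejections in $[k,2k)$ with $r_j^{2\theta}>k^{-3}$, and group them greedily using the Claim. Between the starts of successive groups, either the gap halves or at least $c_1r_k^{\theta-1/2}$ steps pass. There are thus $O(\log k+kr_k^{1/2-\theta})$ groups, each of size $O(\log k)$. Therefore

$$\sum_{k\le j<2k}I_jr_j^{2\theta}\le C(\log k)^2\big(r_k^{2\theta}+kr_k^{1/2+\theta}\big)+k^{-2}.$$

Let $\gamma_\infty=2/(1-2\theta)=2p/(p-2)$. Since $p\ge4$, we have $\gamma_\infty\le\min\{4,\,6p/(p+2)\}$. If $r_k=O(k^{-\gamma})$, Lemma 3 applies with every exponent below

$$\min\{\gamma_\infty,\ 2+2\theta\gamma,\ 1+(\tfrac12+\theta)\gamma\}.$$

This expression is continuous in $\gamma$ and exceeds $\gamma$ whenever $\gamma<\gamma_\infty$. Hence $r_k+|d_k|^2=O(k^{-\gamma})$ for every $\gamma<\gamma_\infty$. Since $\gamma_\infty>2$, summing $|d_j|$ over $j>k$ gives the claims about the iterates. $\square$

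## D The Quadratic Model

Let $0\preceq H\preceq\ell I$, and put $\|w\|_H^2=\langle w,(I-H)^{-1}w\rangle$. On a quadratic with Hessian $H$, accepted steps with momentum $1$ obey

$$\hat u_t=\hat w_{t-1}+H\hat d_{t-1},\qquad\hat d_t=\hat d_{t-1}-\hat u_t,\qquad\hat w_t=(I-H)\hat u_t.\tag{10}$$

The extrapolation at time $t$ lowers the value by $a_t=-\langle\hat w_t,\hat d_t\rangle-\frac12\langle\hat d_t,H\hat d_t\rangle$.

Consider an eigendirection with eigenvalue $\lambda=\sin^2\psi$, where $0<\psi<\pi/2$, and let $\rho=1-\lambda$. The characteristic roots of (10) are $\sqrt\rho\,e^{\pm i\psi}$, and this direction contributes

$$a_t=\frac{\hat w_t^2-\rho^{-2}\hat w_{t+1}^2}{2\lambda}.\tag{11}$$

**Lemma 4.** *Let $\hat d_0=0$.*

*(a) For $t\ge1$, we have $2\|\hat w_t\|_H^2\le\|\hat w_0\|_H^2+a_t-a_{t-1}$.*

*(b) For $0<\mu\le\ell$, there are an integer $T\le C(\ell)/\sqrt\mu$, weights $\chi_t\ge0$ and $c_2>0$ such that $\sum_{t=1}^T\chi_ta_t\le-c_2|\hat w_0|^2$ whenever $\hat w_0$ is spanned by eigenvectors with eigenvalues in $[\mu,\ell]$.*

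*Proof.* It suffices to treat one eigendirection.

(a) Let $J_t=\hat w_t^2/\rho+\lambda\hat d_t^2$. Substituting (10) gives $J_t=\rho J_{t-1}\le J_0$ and

$$a_t-a_{t-1}=(1-\tfrac\lambda2)\hat u_t^2-\lambda\hat d_t^2\ge2\hat w_t^2/\rho-J_t.$$

(b) Here $\hat w_t=\hat w_0\rho^{t/2}\cos t\psi$. With $z=\rho e^{2i\psi}$, (11) becomes

$$a_t=\frac{\hat w_0^2}{4\lambda\rho}\Big(-\lambda\rho^t+\operatorname{Re}\big[(\rho-e^{2i\psi})z^t\big]\Big),\qquad|\rho-e^{2i\psi}|^2=|1-z|^2=\lambda(1+3\rho).$$

Take $\chi_t=\binom t2(1-t/T)_+^3$ and $\chi(s)=\sum_{t\ge0}\chi_ts^t$. Extend $\chi_t-\binom t2$ by zero to $t<0$. Its fourth differences are $O(1/T)$ at boundedly many indices near $0$ and $T$, are $O(1/T^2)$ in between, and vanish afterwards. Hence, for $|s|<1$,

$$\chi(s)=\frac{s^2}{(1-s)^3}+O\Big(\frac1{T|1-s|^4}\Big).$$

By continuity in $\lambda$, it suffices to show that $\Sigma=-\lambda\chi(\rho)+\operatorname{Re}[(\rho-e^{2i\psi})\chi(z)]$ is negative on $[\mu,\ell]$.

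As $\lambda\to0$, both $\rho-e^{2i\psi}$ and $1-z$ are asymptotic to $-2i\sqrt\lambda$. Since $\chi(\rho)\ge0$, there is an absolute constant $\lambda_0>0$ such that

$$\Sigma\le-\frac1{5\lambda}+\frac C{T\lambda^{3/2}}\qquad(\lambda\le\lambda_0).$$

For the remaining eigenvalues, bounding the second term of $\Sigma$ by its modulus gives

$$\Sigma\le-\frac{\rho^2}{\lambda^2}+\frac{\rho^2}{\lambda(1+3\rho)}+\frac CT\qquad(\lambda_0\le\lambda\le\ell).$$

Both bounds are negative once $T\ge C(\ell)/\sqrt\mu$. $\square$

Now suppose $x_k\to x^*$. Let $H=\nabla^2F(x^*)$ and $\varepsilon_k=1/k+\sup_{j\ge k}|x_j-x^*|$.

**Lemma 5.** *There is $c_3>0$ with the following property. Let $k$ be a late rejection, let none of $k+1,\dots,k+t-1$ be a rejection, and let $\varepsilon_kt^4\le c_3$. Start (10) from $(\hat w_0,\hat d_0)=(w_k,0)$. Then*

$$|F(x_{k+s})-F(v_{k+s})-a_s|\le C\varepsilon_kt^4|w_k|^2\qquad(1\le s\le t).$$

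*If $k+t$ is a rejection, then $\|w_{k+t}\|_H^2\le\frac23\|w_k\|_H^2$.*

*Proof.* Let $M$ be the linear map in (10). It splits into bounded $2\times2$ blocks of spectral radius at most $1$, so $\|M^s\|\le C(1+s)$.

Put $Y_0=(w_k,0)$ and $Y_s=(w_{k+s},d_{k+s})$. Taylor's formula gives $Y_s=MY_{s-1}+O(\varepsilon_k|Y_{s-1}|)$. Since $\varepsilon_kt^2$ is small, it follows that

$$|Y_s|\le Ct|w_k|,\qquad|Y_s-M^sY_0|\le C\varepsilon_kt^3|w_k|.$$

Up to $O(\varepsilon_k|Y_s|^2)$, the difference $F(x_{k+s})-F(v_{k+s})$ is the quadratic form defining $a_s$, evaluated at $Y_s$. This proves the first claim.

If $k+t$ is a rejection, the first claim and $a_0=0$ give $a_t-a_{t-1}\le C\varepsilon_kt^4|w_k|^2$. Lemma 4(a) then yields $\|w_{k+t}\|_H^2\le(\frac12+Cc_3)\|w_k\|_H^2$. $\square$

## E Proof of Theorem 3

Since $d_k\to0$, the set $\Omega$ is connected. It therefore consists of the strict minimizer alone, which we take to be $0$. If $\nabla^2F(0)\succ0$, convergence is linear and we are done. Otherwise $F=O(|x|^4)$ along a kernel direction, because $F\ge0$. Then (2) forces $\theta\le1/4$, so $\gamma_1:=1/(1-2\theta)\le2$.

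**The vector field.** We use a radial estimate in the spirit of Kurdyka et al. (2000). For small $t>0$, let $\xi(t)$ maximize

$$\frac{\frac32F(x)-\langle\nabla F(x),x\rangle}{|\nabla F(x)|}$$

over $|x|=t$. The denominator is positive by (1). Globally subanalytic families admit globally subanalytic selections, and such functions of one variable have convergent Puiseux expansions at $0^+$ (van den Dries & Miller, 1996). We choose $\xi$ accordingly.

Since $|\xi(t)|=t$, we have $t\xi'-\xi=O(t^{1+\sigma})$ for some $\sigma>0$. Since $0<F(\xi(t))=O(t^2)$, the leading exponent of $F\circ\xi$ is at least $2$. Thus $t(F\circ\xi)'\ge\frac32F\circ\xi$ for small $t$. The maximum above is therefore at most $Ct^{1+\sigma}$, that is,

$$\langle\nabla F(x),x\rangle\ge\tfrac32F(x)-C|x|^{1+\sigma}|\nabla F(x)|.$$

By (2), the field $X(x)=x$ satisfies (5) with $p=3/2$ and $\vartheta=\theta(1+\sigma)$. Note that $6p/(p+2)=18/7>\gamma_1$.

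**The rejections.** By (2) and Fact 1, $\varepsilon_k=O(k^{-\theta})$. Split $[k,2k)$ into windows of length about $k^{\theta/5}$. Within a window, Lemma 5 shows that $\|w_j\|_H^2$ shrinks by the factor $2/3$ from each rejection to the next. By (1), a window then contains only $O(\log k)$ rejections with $r_j^{2\theta}>k^{-3}$.

Since $2\theta\gamma_1=\gamma_1-1$, Fact 1 bounds the left side of (6) by

$$Ck^{2-\gamma_1}\big(k^{-1}+k^{-\sigma(\gamma_1-1)}+k^{-\theta/5}\log k\big).$$

So Lemma 3 applies with $\gamma=\gamma_1+\delta$ for small $\delta>0$. $\square$

## F Proof of Theorem 4

By Theorem 1, $x_k\to x^*$. Let $H=\nabla^2F(x^*)$ and $\mu=\eta/(2c^2)$. In our normalization, (1) reads $|\nabla F|^2\ge2\mu F$. Hence $r_{k+1}\le(1-\mu)r_k$. Testing the inequality along eigenvectors shows that the nonzero eigenvalues of $H$ lie in $[\mu,\ell]$.

Let $\bar x$ be a zero of $F$ nearest to $x$. By (2), $|x-\bar x|\le C|\nabla F(x)|$. Therefore, as $x\to x^*$,

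$$\nabla F(x)=H(x-\bar x)+o(|\nabla F(x)|).\tag{12}$$

**There are infinitely many rejections.** Suppose not. Let $\pi_k=\prod_{j=1}^{k-1}\beta_j\asymp k^{-3}$. For large $k$ we have $d_k/\pi_k=d_{k-1}/\pi_{k-1}-u_k/\pi_k$ and $|u_k|^2\le2r_{k-1}$. By the geometric decay of $r_k$, the ratio $d_k/\pi_k$ has a limit $\bar v$.

Put $z_k=x^*-\bar v\sum_{j>k}\pi_j$. Summing tails shows that

$$\delta_k:=d_k-\pi_k\bar v=O(\sqrt{r_k}),\qquad\xi_k:=x_k-z_k=O(\sqrt{r_k}).$$

Thus $F(z_k)=O(r_k)$ is exponentially small, whereas $\sum_{j>k}\pi_j\asymp k^{-2}$. By analyticity, $F$ vanishes on $x^*+\mathbb R\bar v$ near $x^*$. So does $\nabla F$, because $F\ge0$. As $z\to x^*$ on this set and $\xi\to0$,

$$\nabla F(z+\xi)=H\xi+o(|\xi|),\qquad F(z+\xi)=\tfrac12\langle\xi,H\xi\rangle+o(|\xi|^2).$$

We also have $v_k=z_{k+1}+\xi_k+\beta_k\delta_k$ and $\delta_{k+1}=\beta_k\delta_k-u_{k+1}$. Along a subsequence of $k$, the sequences $(H\xi_{k+t},\delta_{k+t})_{t\ge0}/\sqrt{r_k}$ therefore converge to a solution of (10). This solution has $\hat w_t\in\operatorname{range}H$, $\hat w_0\ne0$, and $a_t\ge0$ for all $t$.

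In each eigendirection, $\hat w_t=B\rho^{t/2}\cos(t\psi+\psi_0)$. By (11), the contribution of this direction to $\rho^{-t}a_t$ has Cesàro mean $-B^2/(4\rho)$. Taking the largest $\rho$ with $B\ne0$ contradicts $a_t\ge0$.

**The rate.** Let $T$ be given by Lemma 4(b), and let $k$ be a late rejection. By (12), the component of $w_k$ in $\ker H$ is $o(|w_k|)$. If none of $k+1,\dots,k+T$ were a rejection, Lemmas 4(b) and 5 would give

$$0\le\sum_{s=1}^T\chi_s\big(F(x_{k+s})-F(v_{k+s})\big)\le(-c_2+o(1))|w_k|^2<0.$$

So late rejections are at most $T$ steps apart. By Lemma 5, $\|w_k\|_H^2$ shrinks by the factor $2/3$ from each to the next. Since $r_k\le|w_k|^2/(2\mu)$ and $r_k$ is nonincreasing, $r_k=O((2/3)^{k/T})$ with $T\le C(\ell)/\sqrt\mu$. $\square$

## G Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Take $\eta=1$. We prescribe a spiral in $\mathbb R^2=\mathbb C$ and make its tail a trajectory. A third coordinate then handles the first steps.

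*The spiral.* Let $f_0$ be radial, semialgebraic and coercive, with a $\frac14$-Lipschitz gradient. Let it equal $\frac13\big||x|-1\big|^3$ near the unit circle and be positive off the circle. Choose $\nu>0$ with $\nu\sqrt{\nu^2+4}=\frac14$. Put

$$\xi_k=\Big(1+\frac1{2k}\Big)k^{i\nu},\qquad\upsilon_{k+1}=\xi_k+\beta_k(\xi_k-\xi_{k-1}),\qquad u_k=\upsilon_k-\xi_k,$$

with $\upsilon_1=\xi_0=\xi_1$. Taylor expansion gives

$$u_k=(\nu^2-2i\nu)k^{i\nu-2}+O(k^{-3}),\qquad h_k:=|\upsilon_k|-1=\frac1{2k}+\frac{\nu^2}{k^2}+O(k^{-3}).$$

So $|u_k|$ and $|\nabla f_0(\upsilon_k)|=h_k^2$ are both asymptotic to $1/(4k^2)$. Write $u_k=e^{\bar\alpha_k}\nabla f_0(\upsilon_k)$, where $\operatorname{Re}\alpha_k\to0$ and $|\operatorname{Im}\alpha_k|\le\pi$.

For small $a>0$ and large $K$, the discs $B(\upsilon_k,a/k)$ with $k\ge K$ are disjoint. To separate indices $j>k$, compare arguments if $j\le2k$ and moduli otherwise. Let $\chi$ be a smooth cutoff that equals $1$ on $[0,\frac12]$ and $0$ near $1$. On the $k$th disc define

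$$\Theta(\upsilon_k+\zeta)=\upsilon_k+e^{\alpha_k\chi(k|\zeta|/a)}\zeta,$$

and let $\Theta$ be the identity elsewhere. For large $K$, this is a diffeomorphism of each disc. Its derivative and the inverse derivative are uniformly bounded, and $D^2\Theta=O(k)$.

Let $f_1=f_0\circ\Theta$. Its Hessian on the $k$th disc is $O(1/k)$, so $\nabla f_1$ is $\frac14$-Lipschitz for large $K$. Since $|\nabla f_1|\asymp|\nabla f_0|\circ\Theta$, the function $f_1$ has the KŁ property, with $\theta=1/3$ on the circle.

For $k\ge K$ we have $\nabla f_1(\upsilon_k)=u_k$ and $\Theta(\xi_k)=\upsilon_k-|e^{\alpha_k}|^2\nabla f_0(\upsilon_k)$. Hence

$$|\Theta(\xi_k)|-1=h_k-\frac{1+o(1)}{4k^2}>h_k-\frac{1+o(1)}{2k^2}=h_{k+1}.$$

Thus $f_1(\upsilon_{k+1})<f_1(\xi_k)$ for all $k\ge K$, provided $K$ is large.

*The first steps.* Let $q(s)=\frac\lambda2\operatorname{dist}(s,[0,D])^2$, at first with $D=\infty$. Define

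$$t_1=s_0=-1,\qquad s_k=t_k-q'(t_k),\qquad t_{k+1}=s_k+\beta_k(s_k-s_{k-1}).$$

Then $t_k\le s_k<t_{k+1}$. Choose $\lambda\in(0,\frac14]$ so small that $t_K<0$.

If all $s_k$ were negative, the positive ratios $\varrho_k=s_k/s_{k-1}$ would satisfy

$$\varrho_{k+1}-\varrho_k\le(1-\lambda)(1+\beta_k)-2\sqrt{(1-\lambda)\beta_k}.$$

This is impossible, because the right side has a negative limit. So $s_k$ eventually becomes positive, after which its increments are $O(k^{-3})$. It has a finite limit $s_\infty>0$. Fix $D>s_\infty$.

For $k<K$, let $\chi_k$ be smooth functions on $\mathbb C\times\mathbb R$ that equal $1$ near $(0,t_k)$ and have disjoint compact supports in $\{s<t_K\}$. For large $R$, set

$$f(x,s)=f_1(x)+R^2q(s/R)+\sum_{k<K}\langle u_k-\nabla f_1(\upsilon_k),\,x-\upsilon_k\rangle\,\chi_k(x/R,s/R).$$

The last sum has values $O(R)$, gradient $O(1)$ and Hessian $O(1/R)$. So $L<1$, and $\partial_sf\ne0$ on the support of this sum. Elsewhere $f$ is a semialgebraic function composed with $\Theta\times\mathrm{id}$. Hence Assumption 1 holds.

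A gradient step maps $(\upsilon_k,Rt_k)$ to $(\xi_k,Rs_k)$ for every $k$. For $k<K$, the extrapolation is accepted because the second term of $f$ drops by order $R^2$. For $k\ge K$, it is accepted because $f_1$ drops and $q$ does not increase. So APGnc started at $(\xi_0,-R)$ generates $(\xi_k,Rs_k)$. The limit set is the unit circle at height $Rs_\infty$, where $\theta=1/3$. $\square$

**Proof of Proposition 2.** Let $p=1/\theta$, and let $g$ be the indicator of the arc $\{(s,s^2):|s|\le1\}$. Let $f(s,t)=|s|^p$ for $|s|\le1$, extended so that its gradient is Lipschitz. Assumption 1 holds, with exponent $\theta$ at the minimizer $0$. Start on the arc with $s_0\ne0$ small.

A line meets a parabola in at most two points. So either $v_k=x_k$ or $F(v_k)=\infty$, and every step is a rejection. Since $x_k$ is a projection of $x_{k-1}-\eta\nabla f(x_{k-1})$ onto the arc,

$$|s_k|\ge|s_{k-1}|-2\eta p|s_{k-1}|^{p-1}.$$

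As $|s_k|$ is nonincreasing, this gives $|s_k|^{2-p}\le|s_{k-1}|^{2-p}+C$. The only critical point in the initial sublevel set is $0$, so $r_k=|s_k|^p\ge k^{-p/(p-2)}/C$. Fact 1 gives the matching upper bound. $\square$
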